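# Non-stationary Reinforcement Learning with Data-Dependent Regret: A Prior-Free Black-box Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei and Luo (2021) turn optimistic learners into learners with dynamic regret $\tilde O(\min\{\sqrt{LT},\Delta^{1/3}T^{2/3}+\sqrt T\})$, without knowing the number $L$ or the amount $\Delta$ of changes. They ask whether a black-box reduction can also preserve data-dependent bounds. We show that it can. A first-order stationary bound becomes $\tilde O(\sqrt{LV}+L)$, where $V\le T$ is the total reward, or the total loss, of the optimal policies. For base algorithms that tolerate drift, our reduction competes with the best restart period on every instance. For example, it achieves $\tilde O((\Lambda\Delta T)^{1/3}+\sqrt{\Delta T+V}+1)$ in episodic MDPs with total variance $\Lambda$. None of $L,\Delta,V,\Lambda$ has to be known. These results, and the bound of Wei and Luo, follow from one theorem that holds for arbitrary base algorithms and involves only their expected regret.

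## 1 Introduction

In a changing environment, a learner is usually judged by its *dynamic regret*, which compares it in each round with that round's best policy. The MASTER reduction of Wei and Luo (2021) attains the minimax dynamic regret in many bandit and reinforcement learning (RL) problems, and it is not told how much the environment changes.

Its guarantee is a worst-case one. Many stationary algorithms do far better when rewards are sparse, losses are small or the noise is low, and the guarantee of MASTER keeps none of this advantage. Wei and Luo leave this as an open problem and name two obstacles. A data-dependent average regret need not be monotone, and it gives no obvious rate at which to launch new copies of the base algorithm.

We solve this problem with a reduction called LADDER. It replaces the horizon by a first-order quantity in the bound for $L$, and it inherits unknown instance-dependent rates in the bound for $\Delta$. It needs no optimistic estimates, and it turns guarantees in expectation into a guarantee with high probability.

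**Table 1.** Prior-free dynamic regret, omitting logarithms, additive constants and other problem parameters. Here $U\le V$ is any additive quantity, such as the total variance. The last two rows require the drift condition of Corollary 6.

| Regret of the base algorithm | MASTER | LADDER |
|---|---|---|
| $\sqrt T$ | $\min\{\sqrt{LT},\Delta^{1/3}T^{2/3}+\sqrt T\}$ | the same |
| $\sqrt V$ | $\sqrt{LT}$ | $\sqrt{LV}+L$ |
| $\sqrt U$ | $\Delta^{1/3}T^{2/3}+\sqrt T$ | $(U\Delta T)^{1/3}+\sqrt{\Delta T+V}$ |
| $T^q$, with unknown $q<1/2$ | $\Delta^{1/3}T^{2/3}+\sqrt T$ | $(\Delta^{1-q}T)^{1/(2-q)}+\sqrt T$ |

**Applications and comparisons.** We obtain first-order dynamic regret for tabular MDPs, linear MDPs and contextual bandits, and variance-dependent dynamic regret for tabular MDPs. To our knowledge, no earlier prior-free reduction gives bounds of either kind. Variance-dependent bounds have been studied for particular bandit models by Wei et al. (2016), whose tuning uses the variance and the drift, by Z. Wang et al. (2024), and by X. Zhang (2026). The generic way to learn a restart period is the bandit-over-bandit method (Cheung et al., 2019), which adds $T^{3/4}$ to the regret. Our additive term is $\sqrt V\le\sqrt T$.

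**High-level ideas.** A *leader* plays by default, and randomly activated *challengers* try to beat it. A defeat is treated as evidence of regret, whether or not the environment has changed. Time is measured by the leader's own rewards or losses.

The random multi-scale schedule and the doubling between restarts come from Wei and Luo, who build on Auer et al. (2019) and Chen et al. (2019). M. Zhang (2026) splits rounds at random between a main learner and challengers on dyadic intervals, and restarts according to their estimated advantage, to obtain switching regret for adversarial multi-armed bandits. Our comparison of leader and challengers is of the same kind. Dropping a challenger that falls behind resembles regret balancing and elimination (Pacchiano et al., 2020).

**Other related work.** Y. Wang (2022) derives the optimistic estimates that MASTER needs from a high-probability adversarial regret bound. Gerogiannis et al. (2026) combine stationary learners with change detection, and Hu et al. (2026) reduce drift in linear bandits to misspecification. Like Wei and Luo, we assume an oblivious environment. Marinov and Zimmert (2021) show that optimal adaptation to the number of switches is impossible against an adaptive one.

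## 2 Problem Setting, Main Results, and High-level Ideas

Fix $T\ge2$ and $\delta\in(0,1/2]$. The notation $\tilde O$ hides factors polylogarithmic in $T/\delta$ and in the size parameters of the problem. Intervals are sets of consecutive rounds in $[T]=\{1,\dots,T\}$.

### 2.1 Problem setting

For each round $t$ and each policy $\pi\in\Pi$, the environment fixes in advance a distribution of outcomes. An outcome consists of a reward in $[0,1]$ with mean $f_t(\pi)$, together with any further feedback. The learner plays $\pi_t$ and observes a fresh outcome with reward $R_t$. With $f_t^\star=\sup_\pi f_t(\pi)$, define
$$\mathrm{Reg}=\sum_{t=1}^T\big(f_t^\star-f_t(\pi_t)\big),\qquad \text{D-Reg}=\sum_{t=1}^T(f_t^\star-R_t).$$

**Non-stationarity measure.** Let $\Delta(t)\ge0$ measure the change between rounds $t$ and $t+1$. Its form depends on the application. Put $\Delta_{[s,u]}=\sum_{t=s}^{u-1}\Delta(t)$, $\Delta=\Delta_{[1,T]}$ and $L=1+\#\{t<T:\Delta(t)\neq0\}$.

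**Base algorithms and requirements.** We are given a list $\mathsf{ALG}_1,\dots,\mathsf{ALG}_K$. A copy of an algorithm proposes a policy in every round $t$. The proposal is a function of $t$, a private random seed, and the earlier rounds in which that copy was played, with their outcomes.

For $B\subseteq[T]$, let $\mathcal R_k(B)$ be the expectation of $\sum_{t\in B}(f_t^\star-f_t(\pi_t))$ when a fresh copy of $\mathsf{ALG}_k$ is played exactly on $B$. For an interval $I$, put
$$\mathcal R^\star(I)=\min_{k}\max_{B\subseteq I}\mathcal R_k(B).$$
This quantity is monotone in $I$. Subsets appear because copies are paused and resumed, as they are in MASTER.

The reduction has two further inputs.

**Definition 1.** A *clock* is one of the functions $w(y)=1$ (time), $w(y)=y$ (reward) and $w(y)=1-y$ (loss). We write $V_I=\sum_{t\in I}w(f_t^\star)$ and $V=V_{[T]}$.

An *envelope* with parameters $\kappa\ge1$ and $p\in[\frac12,1)$ is a function $C$ that equals $\kappa$ on $[0,\kappa]$ and satisfies
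$$\sqrt a\,C(x)\le C(ax)\le a^pC(x)\qquad\text{for all }x\ge\kappa,\ a\ge1.$$

The main example is $C(x)=\max\{\kappa,\sqrt{\kappa x}\}$. Every envelope is non-decreasing and satisfies
$$C(ax)\le a^pC(x)\quad(x\ge0,\ a\ge1),\qquad \sqrt{\kappa x}\le C(x)\le\kappa^{1-p}x^p\le x\quad(x\ge\kappa).\tag{1}$$

We do not assume that the base algorithms stay within the envelope. Our bound charges for the intervals on which all of them leave it.

**Definition 2.** An interval $I$ is *hard* if $\mathcal R^\star(I)>10\,C(V_I)$. Let $\mathcal H$ be the maximum of $\sum_iC(V_{I_i})$ over families of pairwise disjoint hard intervals, with $\mathcal H=0$ if no interval is hard.

### 2.2 Main results

**Theorem 3.** For every list of base algorithms, clock, envelope and environment, LADDER (Algorithm 2) guarantees with probability at least $1-\delta$ that
$$\max\{\mathrm{Reg},\text{D-Reg}\}\le \ell^{\,c(p)}\big(C(V)+\mathcal H\big),$$
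where $\ell=O(K\log^2(KT/\delta))$ and $c(p)$ depends only on $p$. The inputs of LADDER are the list, $w$, $C$, $T$ and $\delta$.

From here on, all lists in applications have polylogarithmic length. "The regret" means both $\mathrm{Reg}$ and D-Reg, with probability at least $1-\delta$. The corollaries below are proved in Appendix E.

The first corollary replaces $T$ by $V$. It uses only a stationary guarantee.

**Corollary 4.** Suppose that $\mathcal R^\star(I)\le10\,C(V_I)$ whenever $\Delta_I=0$. Then the regret is $\tilde O(L\,C(V/L))$. For $C(x)=\max\{\kappa,\sqrt{\kappa x}\}$, this is $\tilde O(\sqrt{\kappa LV}+\kappa L)$.

The second removes prior knowledge from tuned algorithms.

**Corollary 5.** Let $\Psi\ge0$ be a function of intervals, possibly depending on the environment, such that $\sum_i\Psi(I_i)\le\Psi([T])$ for disjoint $I_i$. If $\mathcal R^\star(I)\le9\,C(V_I)+\Psi(I)$ for every $I$, then the regret is $\tilde O(C(V)+\Psi([T]))$.

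By Hölder's inequality, $\Psi$ may be any weighted geometric mean of additive budgets, such as $(V_I\Delta_I|I|)^{1/3}$. The best member of the list may depend on $I$. An algorithm that must be told upper bounds on a constant number of budgets can therefore be listed once for each point of a dyadic grid.

The third compares LADDER with periodic restarts on the actual instance.

**Corollary 6.** For a single algorithm $\mathsf{ALG}$, let $\bar{\mathcal R}(I)=\max_{B\subseteq I}\mathcal R(B)$, and suppose that
$$\bar{\mathcal R}(I)\le C(V_I)+|I|\Delta_I\qquad\text{for every interval }I.\tag{2}$$
For $0\le i\le\lceil\log_2T\rceil$, let $\mathcal G_i$ partition $[T]$ into consecutive cells of length $2^i$, the last possibly shorter. Let the $i$-th member of the list be $\mathsf{ALG}$ restarted in each cell of $\mathcal G_i$. Then the regret is
$$\tilde O\Big(\min\Big\{L\,C(V/L),\ \ C(V)+\min_i\Big[\sum_{I\in\mathcal G_i}\bar{\mathcal R}(I)+2^i\Delta\Big]\Big\}\Big).$$

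Suppose in addition that $\bar{\mathcal R}(I)\le a_1U_I^q+a_2+|I|\Delta_I$ for all $I$, where $U_I=\sum_{t\in I}u_t$. The numbers $u_t\ge0$, $a_1\ge0$, $a_2\ge1$ and $q\in(0,1)$ may all be unknown. Then, with $U=U_{[T]}$, the regret is
$$\tilde O\Big(C(V)+a_1U^q+a_2+(a_1U^q)^{\frac1{2-q}}(\Delta T)^{\frac{1-q}{2-q}}+\sqrt{a_2\Delta T}\Big).\tag{3}$$

Condition (2) concerns all intervals, whereas Wei and Luo constrain only nearly stationary ones. Under their assumption alone, Theorem 3 still gives their bound.

**Corollary 7.** Suppose that $\mathsf{ALG}$ satisfies Assumption 1 of Wei and Luo (2021) with regret function $c_1t^p+c_2$, where $c_1\ge1$ and $\delta\le1/T$. With the time clock and a suitable envelope, the regret is
$$\tilde O\big(c_1\bar L^{1-p}T^p+\sqrt{c_2\bar LT}\big),\qquad \bar L=\min\big\{L,\ 1+(\Delta T^{1-p}/c_1)^{\frac1{2-p}}\big\}.$$

For $p=\frac12$, this implies the bound in their Theorem 2, since $\sqrt{c_2}\le c_1+c_2/c_1$. For $p>\frac12$, the first term is their bound and the second is of lower order.

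Published stationary results can be substituted directly into Corollary 4. In the following examples, the return of an episode is scaled to $[0,1]$. If an algorithm needs its number of rounds, we list one copy for each power of two.

- **Tabular MDPs.** With $S$ states, $A$ actions and horizon $H$, the algorithm of Z. Zhang et al. (2024, Theorems 2 and 3) has stationary regret $\tilde O(\sqrt{SAH\,V}+SAH)$ for both the reward clock and the loss clock. LADDER achieves $\tilde O(\sqrt{SAH\,LV}+SAH\,L)$.
- **Linear MDPs.** In dimension $d$, Wagenmaker et al. (2022) obtain $\tilde O(\sqrt{d^3H^2V}+d^{7/2}H^2)$ for the reward clock. LADDER achieves $\tilde O(\sqrt{\kappa LV}+\kappa L)$ with $\kappa=d^{7/2}H^2$.
- **Contextual bandits.** Let the mean loss function lie in a finite class $\Phi$, and put $\kappa=A\log(2|\Phi|)$. Given an upper bound $\bar V$ on the optimal expected loss, FastCB (Foster and Krishnamurthy, 2021) has expected regret $O(\sqrt{\kappa\bar V}+\kappa)$ for any sequence of contexts. Listing the dyadic values of $\bar V$ gives $\tilde O(\sqrt{\kappa LV}+\kappa L)$ for the loss clock. Here $L$ counts only changes of the mean loss function.

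**Tightness.** Suppose that a prior over stationary instances with clock value at most $V/L$ forces expected regret $\Omega(C(V/L))$. Then $L$ independent draws in succession force $\Omega(L\,C(V/L))$, which matches Corollary 4.

An argument in the style of Garivier and Moulines (2011) shows two further limits. Take two arms with deterministic rewards $\frac12$ and $0$, and let $x\ge1$ bound a learner's expected regret. Among $\lceil4x\rceil$ disjoint windows of length $\lfloor T/\lceil4x\rceil\rfloor$, some window contains no pull of the second arm with probability at least $\frac12$. Raising that arm to $1$ in this window causes expected regret at least $\frac14\lfloor T/\lceil4x\rceil\rfloor$, although $L\le3$, $\Delta\le2$ and there is no noise. Hence the variance cannot replace $V$ in Corollary 4, and the term $C(V)$ cannot be dropped from (3).

### 2.3 High-level ideas

Dynamic regret is non-negative in every round. So a challenger that gains $h$ on the leader proves that the leader has regret of order at least $h$. Suppose we can afford regret $h_n$. We activate each challenger that plays for a stake $h$ with probability $h/h_n$, and we drop it once it is about $h$ behind.

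This has two effects. A leader whose regret is well below $h_n$ is unlikely to be defeated, however often the environment changes. A leader whose regret is well above $h_n$ is likely to be defeated, unless that regret arises where the whole list does badly. We rotate the leader through the list and restart only when every member keeps losing.

The number of challengers must scale with $V$, which is not observed. We therefore cut time according to the leader's observed rewards or losses. Up to constant factors and noise, this observed clock differs from $V$ by at most the leader's regret. The difference can be absorbed because $C$ is strictly sublinear.

The reward clock has one more difficulty: it stops when a poor leader earns nothing. Challengers are almost free at such times, so we add finer levels that are measured in ordinary rounds.

## 3 Algorithm

We first describe a single trial (Section 3.1) and then the full reduction (Section 3.2). Set
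$$m=\lceil\log_2T\rceil,\quad J=K(2m+1),\quad\iota=\lceil\ln(10JT^2/\delta)\rceil,\quad\ell=100J\iota,\quad\alpha=\ell^{\frac{4p}{1-p}},\quad\Theta=\ell\alpha.$$
Thus $J\ge3$, $\iota\ge5$ and $\alpha\ge\ell^4$. For an integer $j$, put $x_j=\kappa2^{\max\{j,0\}}$ and $h_j=C(x_j)$. Let $b=1$ for the loss clock and $b=0$ otherwise, so that $(y-b)^2\le w(y)$ on $[0,1]$.

### 3.1 TRIAL: Challenging a Leader at Multiple Scales

There are $J$ *slots*, indexed by pairs $(k,j)$ with $k\in[K]$ and $-m\le j\le m$. Each round receives an independent label $Z_t$. It equals $0$ with probability $\frac12$ and equals any given slot with probability $\frac1{2J}$. The leader learns in the rounds labelled $0$. The *observed clock* of an interval is
$$N(I)=\sum_{t\in I}\mathbf 1[Z_t=0]\,w(R_t).$$

A trial of order $n$ divides its rounds into nested *blocks*.

- The level-$0$ blocks are consecutive intervals. Each ends in the first round in which its observed clock reaches $\kappa$.
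- For $1\le j\le n$, the level-$j$ blocks are consecutive groups of $2^j$ level-$0$ blocks.
- For the reward clock only, there are also levels $-m\le j<0$. They cut each level-$0$ block, from its start, into pieces of $2^{m+j}$ rounds, the last possibly shorter.

The blocks form a tree in which each node has at most two children. A level-$j$ block $I$ has $N(I)\le2x_j$. If $j\ge0$ and the block is complete, it also has $N(I)\ge x_j$.

> **Algorithm 1: TRIAL$(k,n)$**
>
> Start a fresh copy of $\mathsf{ALG}_k$ as the leader. In each round $t$:
>
> 1. For each block that starts now, with level $j$, and each $k'\in[K]$, toss an independent coin. With probability $h_j/h_n$, activate a fresh copy of $\mathsf{ALG}_{k'}$ as a challenger in slot $(k',j)$, with score $0$.
> 2. Draw $Z_t$. If $Z_t=0$, play and update the leader. If $Z_t$ is an occupied slot, play and update its challenger. Otherwise play the leader's proposal and discard the outcome.
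> 3. For each occupied slot $z$, add $\big(2J\,\mathbf 1[Z_t=z]-2\cdot\mathbf 1[Z_t=0]\big)(R_t-b)$ to its challenger's score.
> 4. If some challenger of level $j$ has score at least $\Theta h_j$, return *lost*.
> 5. Remove every challenger of level $j$ whose score is at most $-\Theta h_j$ or whose block has ended. If the level-$n$ block has ended, return *completed*.

**Regret analysis of TRIAL.** Let $g_t$ be the mean reward of the leader's proposal in round $t$. Put $r_t=f_t^\star-g_t$ and $r(I)=\sum_{t\in I}r_t$. Call a level-$j$ block $I$ *unlearnable* if $\mathcal R^\star(I)>10\alpha h_j$, and write $j(I)$ for the level of a block. The next lemma is proved in Appendix B.

**Lemma 8.** Let a trial of order $n$ occupy $\mathcal T=[s,\tau]$, and let $\mathcal U$ be the set of its unlearnable blocks that end before $\tau$. Given the history before the trial, with probability at least $1-7JTe^{-\iota}$,
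$$r(\mathcal T)\le\ell\Theta h_n+8\Theta\sum_{I\in\mathcal U}h_{j(I)},\qquad \sum_{t\in\mathcal T}\big(f_t^\star-f_t(\pi_t)\big)\le\ell\,r(\mathcal T)+\ell\Theta h_n.$$

### 3.2 LADDER: Equipping TRIAL with Rotation and Restarts

> **Algorithm 2: LADDER**
>
> Set $n=0$. Repeat the following *stage* until $T$ rounds have been played:
>
> 1. Make $\iota$ passes through $k=1,\dots,K$, running TRIAL$(k,n)$ each time. Stop as soon as a trial is completed.
> 2. If a trial was completed, increase $n$ by one. Otherwise *restart* by setting $n=0$.

An *epoch* is a maximal run of stages between restarts. Let $n(\mathcal E)$ be the order of the last stage played in epoch $\mathcal E$. A completed trial of order $n$ takes at least $2^n$ rounds, so every order that is played is at most $m$.

A restart shows that the whole list has failed.

**Lemma 9.** With probability at least $1-Te^{-\iota}$, every epoch $\mathcal E$ that ends with a restart satisfies $\mathcal R^\star(\mathcal E)>10\alpha h_{n(\mathcal E)}$.

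Lemmas 8 and 9 are stated in terms of the observed clock. The last lemma converts it to the true clock. Put $\varepsilon=2\alpha^{-1/p}$ and $\Gamma=(8/\varepsilon)^{1/(1-p)}$.

**Lemma 10.** With probability at least $1-2Te^{-\iota}$, the following holds. Let $I$ be any interval and let $x\ge\kappa$. Suppose that $N(I)\le4K\iota x$, and that either $x=\kappa$ or $N(I)\ge x/2$. Then:

(a) $C(x)\le\Gamma\,C(V_I)+\varepsilon\,r(I)$.

(b) If $\mathcal R^\star(I)>10\alpha C(x)$ and $I$ is not hard, then $C(x)\le\varepsilon\,r(I)$.

These two lemmas are proved in Appendix C. Appendix D derives Theorem 3 from them.

## 4 Variance-Dependent Regret in Episodic MDPs

Consider MDPs with $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. Episode $t$ has unknown transitions $P_{t,h}(\cdot\mid s,a)$ and unknown deterministic rewards $\mu_{t,h}(s,a)\in[0,1/H]$. Each episode is one round, $R_t$ is its return, and $\Pi$ is the set of deterministic Markov policies. Define
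$$\Delta(t)=\sum_{h=1}^H\max_{s,a}\Big(|\mu_{t,h}(s,a)-\mu_{t+1,h}(s,a)|+\|P_{t,h}(\cdot\mid s,a)-P_{t+1,h}(\cdot\mid s,a)\|_1\Big),$$
$$\sigma_t^2=\max_{\pi\in\Pi}\Big\{\operatorname{Var}(R_t\mid\pi_t=\pi)-\big(f_t^\star-f_t(\pi)\big)\Big\},\qquad\Lambda_I=\sum_{t\in I}\sigma_t^2,\qquad\Lambda=\Lambda_{[T]}.$$

The number $\sigma_t^2$ is non-negative and at most the largest variance of a return. A variable in $[0,1]$ with mean $f$ has variance at most $f(1-f)$, so also $\sigma_t^2\le\min\{f_t^\star,1-f_t^\star\}$. Hence $\Lambda_I\le V_I$ for all three clocks.

**Lemma 11.** There is an algorithm, given only $S,A,H,T$, such that for every interval $I$,
$$\bar{\mathcal R}(I)=\tilde O\big(\sqrt{SAH\Lambda_I}+S^2AH\big)+O(|I|\Delta_I).$$

The proof is in Appendix F. We rescale $\Delta$ by a constant and apply (3) with $u_t=\sigma_t^2$, $q=\frac12$, $a_1=\tilde O(\sqrt{SAH})$ and $a_2=\kappa=\tilde O(S^2AH)$. This gives the following result.

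**Theorem 12.** For each of the three clocks, and without knowing $\Delta$, $\Lambda$ or $V$, LADDER achieves regret
$$\tilde O\Big((SAH\,\Lambda\Delta T)^{1/3}+\sqrt{S^2AH(\Delta T+V)}+S^2AH\Big).$$

For example, deterministic transitions give $\Lambda=0$. The rate is then $\sqrt{(1+\Delta)T}$, in place of $\Delta^{1/3}T^{2/3}+\sqrt T$.

## 5 Conclusion and Future Directions

First-order and other data-dependent guarantees can be carried through a prior-free black-box reduction. Several questions remain.

Our logarithmic factors are much larger than those of MASTER, and we have not tried to make them practical. The polynomial dependence on $K$ confines the method to short lists. The clock and the envelope are inputs, just as the regret function is an input to MASTER. We do not know whether (3) holds when the base algorithm is controlled only on nearly stationary intervals. Finally, our model has no state that persists between rounds, so it does not cover infinite-horizon MDPs.

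## References

- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- L. Chen, H. Luo. Near-optimal goal-oriented reinforcement learning in non-stationary environments. arXiv:2205.13044, 2022.
- Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal and parameter-free. COLT, 2019.
- W. C. Cheung, D. Simchi-Levi, R. Zhu. Learning to optimize under non-stationarity. AISTATS, 2019.
- D. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. NeurIPS, 2021.
- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.
- A. Gerogiannis, Y.-H. Huang, V. Veeravalli. DARLING: detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684, 2026.
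- Z. Hu, Y. Yao, J. Zhang, Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.
- A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du, K. Jamieson. First-order regret in reinforcement learning with linear function approximation: a robust estimation approach. ICML, 2022.
- K. Wang, O. Oertell, A. Agarwal, N. Kallus, W. Sun. More benefits of being distributional: second-order bounds for reinforcement learning. ICML, 2024.
- Y. Wang. On adaptivity in non-stationary stochastic optimization with bandit feedback. arXiv:2210.05584, 2022.
- Z. Wang, J. Xie, Y. Chen, J. Lui, D. Zhou. Variance-dependent regret bounds for non-stationary linear bandits. arXiv:2403.10732, 2024.
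- C.-Y. Wei, Y.-T. Hong, C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. NeurIPS, 2016.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021. arXiv:2102.05406.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
- X. Zhang. Variance-aware non-stationary bandits: all-budget regret bounds and adaptation costs. arXiv:2610.26116, 2026.
- Z. Zhang, Y. Chen, J. Lee, S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024. arXiv:2307.13586.
- Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.

## Appendix A. Analysis of the Scores

**Concentration.** Let $X_t$ be adapted with $|X_t|\le1/\eta$, and let $\mathbb E_t$ denote expectation given the past. Since $e^y\le1+y+y^2$ for $|y|\le1$, Ville's inequality gives a standard form of Freedman's inequality. With probability at least $1-2e^{-\iota}$, all partial sums satisfy
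$$\Big|\sum(X_t-\mathbb E_tX_t)\Big|\le\eta\sum\mathbb E_tX_t^2+\iota/\eta.\tag{4}$$
For $X_t\in[0,1]$, the choice $\eta=\frac12$ yields
$$\sum\mathbb E_tX_t\le2\sum X_t+4\iota,\qquad\sum X_t\le\tfrac32\sum\mathbb E_tX_t+2\iota.\tag{5}$$

Put $G(I)=\sum_{t\in I}w(g_t)$. Since $w$ is affine and $1$-Lipschitz, the increment of $N$ in round $t$ has conditional mean $w(g_t)/2$, and
$$|G(I)-V_I|\le r(I).\tag{6}$$

**The full version of a trial.** Fix the history before a trial. In its *full version*, every challenger is activated and stays until its block ends, and scores have no consequences. The full version runs to the end of the level-$n$ block or to round $T$, whichever comes first.

Each outcome is given to only one copy, and the blocks depend only on the labels and the leader's outcomes. The full version can therefore be generated in three steps. First draw the labels. Then run the leader. Finally, run each challenger independently on the rounds of its block that carry its label.

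We obtain the real trial by drawing the activation coins independently of the full version. The leader and the active challengers receive the same outcomes as in the full version, so the active scores also agree. The outcomes of the other rounds are redrawn and discarded.

Let $c$ be a challenger on a block $I$, and let $P$ be a prefix of $I$. In the full version, write:

- $D_c(P)$ for its score after $P$;
- $r_c(P)$ for the regret of its proposals, summed over all rounds of $P$;
- $\hat r_c(P)$ for the same sum over only the rounds in which it is played.

**Lemma 13.** With probability at least $1-5JTe^{-\iota}$, the full version is *good* in the following sense. For every level-$j$ block $I$, every challenger $c$ on it and every prefix $P$ of $I$:

(a) $G(I)\le16\iota x_j$.

(b) If $D_c(P)\ge\Theta h_j$, then $r(P)\ge\Theta h_j/2$.

(c) If $D_c(P)\ge-\Theta h_j-2J$, then $r_c(P)\le3r(P)+4\Theta h_j$.

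(d) If $r(I)\ge4\Theta h_j$ and $\hat r_c(I)\le20\alpha h_j$, then $D_c(P)>-\Theta h_j$ and $D_c(I)\ge\Theta h_j$.

*Proof.* We include all seeds in the filtration from the start. Whether a round belongs to a block with a given level and starting round is determined by the past. So we may apply (4) and (5) once for each slot and starting round, and (5) once more to the observed clock for each starting round. The total failure probability is at most $(4JT+2T)e^{-\iota}\le5JTe^{-\iota}$.

By (5), $G(I)\le4N(I)+8\iota\le16\iota x_j$, which is (a). Also by (5),
$$r_c(I)\le4J\hat r_c(I)+8J\iota.\tag{7}$$

Let $g_t'$ be the mean reward of the proposal of $c$, and put $r_t'=f_t^\star-g_t'$. The increment $X_t$ of its score satisfies $|X_t|\le2J$ and $\mathbb E_tX_t=r_t-r_t'$. Since $|g_t-g_t'|\le r_t+r_t'$,
$$\mathbb E_tX_t^2\le2Jw(g_t')+2w(g_t)\le2J\big(2w(g_t)+r_t+r_t'\big).$$
Use (4) with $\eta=h_j/(4Jx_j)$. By (1), $h_j\le x_j\le h_j^2$. The deviation is therefore at most
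$$\tfrac12\big(r(P)+r_c(P)\big)+\frac{h_j}{x_j}G(P)+\frac{4J\iota x_j}{h_j}\le\tfrac12\big(r(P)+r_c(P)\big)+\ell h_j.$$
That is,
$$\tfrac12r(P)-\tfrac32r_c(P)-\ell h_j\le D_c(P)\le\tfrac32r(P)-\tfrac12r_c(P)+\ell h_j.\tag{8}$$

Since $\Theta\ge4\ell$ and regrets are non-negative, the upper bound in (8) gives (b) and (c). Under the hypothesis of (d), inequality (7) gives
$$r_c(P)\le r_c(I)\le80J\alpha h_j+8J\iota\le\Theta h_j/3.$$
The lower bound in (8) then gives both conclusions. ∎

## Appendix B. Single-trial Regret Analysis

*Proof of Lemma 8.* We work on the event that the full version is good.

**The leader.** Call a level-$j$ block *heavy* if $r(I\cap\mathcal T)\ge4\Theta h_j$. No block of the lowest level is heavy. For the reward clock, these blocks are single rounds. For the other clocks, $r_t\le1-g_t\le w(g_t)$, so a level-$0$ block has $r(I)\le16\iota\kappa<4\Theta h_0$.

We use the usual stopping argument on a dyadic tree. For each round, descend from the root to the first block that contains the round and is not heavy. This block is the root or a child of a heavy block. Each block has at most two children and $h_j$ is non-decreasing, so
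$$r(\mathcal T)\le4\Theta h_n+8\Theta\sum_{I\text{ heavy}}h_{j(I)}.\tag{9}$$

Fix a level $j$. The block containing $\tau$ contributes at most $h_n$ to the sum. Every other heavy block ends before $\tau$. It either belongs to $\mathcal U$ or is *exposed*, by which we mean that $r(I)\ge4\Theta h_j$ and $\mathcal R^\star(I)\le10\alpha h_j$.

To count exposed blocks, condition only on the labels and on the leader's run in the full version. This determines which blocks are exposed. For each exposed block $I$, consider the challenger $c$ whose algorithm attains $\mathcal R^\star(I)$. Call $I$ a *success* if $c$ is activated and $\hat r_c(I)\le20\alpha h_j$.

This challenger is a fresh copy played on a fixed subset of $I$. By Markov's inequality, $I$ is a success with probability at least $h_j/(2h_n)$. These events are independent across the blocks of level $j$. So, except with probability $e^{-\iota}$, the initial run of exposed blocks without a success has length at most $2\iota h_n/h_j$.

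By Lemma 13(d), the real trial cannot continue beyond the end of a success. The exposed blocks that end before $\tau$ thus contribute at most $2\iota h_n$. There are at most $J$ levels, and $4+8J(1+2\iota)\le\ell$. Hence (9) proves the first inequality.

**The challengers.** Every policy played is proposed by the leader or by an active challenger. The regret of the trial is therefore at most $r(\mathcal T)+\sum_cr_c(P_c)$, where $P_c$ is the set of rounds in which $c$ is active. Fix a slot of level $j$, condition on the full version, and apply (5) to the activation coins.

Suppose first that $j\ge0$. There are at most $2^{n-j}$ blocks, so at most $\frac32\,2^{n-j}h_j/h_n+2\iota$ challengers are activated. Definition 1 gives $2^{n-j}h_j^2\le h_n^2$, so this number is at most $3\iota h_n/h_j$. A score falls by at most $2J$ in one round, so Lemma 13(c) applies to each $P_c$. The slot contributes at most $3r(\mathcal T)+12\iota\Theta h_n$.

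Now suppose that $j<0$, so that we use the reward clock. For a challenger on block $I$,
$$r_c(P_c)\le\sum_{t\in P_c}f_t^\star\le r(P_c)+G(I).$$
By Lemma 13(a), each $G(I)$ is at most $16\iota\kappa$, and their sum over the level is at most $16\iota x_n$. Apply (5) with weights $G(I)/(16\iota\kappa)$, and use $\kappa x_n\le h_n^2$:
$$\sum_{I\text{ activated}}G(I)\le\frac32\cdot\frac{\kappa}{h_n}\cdot16\iota x_n+32\iota^2\kappa\le56\iota^2h_n\le12\iota\Theta h_n.$$

Summing over the slots bounds the regret by $(1+3J)r(\mathcal T)+12J\iota\Theta h_n$, which proves the second inequality. The total failure probability is at most $(5JT+3J)e^{-\iota}\le7JTe^{-\iota}$. ∎

## Appendix C. Single-epoch Analysis

*Proof of Lemma 9.* Condition on the history before a stage of order $n$ that starts in round $s$. Let $u\le T$ be the largest round with $\mathcal R^\star([s,u])\le10\alpha h_n$. It exists because one round has regret at most $1$. Let $k$ attain the minimum in $\mathcal R^\star([s,u])$.

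Consider a trial of this stage that is led by $\mathsf{ALG}_k$ and starts in a round $s'\le u$. Condition on the history before it. If its full version ends before $u$, continue the leader to round $u$ with fresh labels. Each label is independent of the leader's current proposal, so
$$\mathbb E\,r([s',u])=2\,\mathbb E\sum_{t=s'}^u\mathbf 1[Z_t=0]\,r_t\le20\alpha h_n.$$
The inequality follows by conditioning on the labels.

Suppose the full version is good. Consider a level-$j$ challenger whose score reaches $\Theta h_j$ on a prefix $P\subseteq[s',u]$. By Lemma 13(b), its activation probability is
$$\frac{h_j}{h_n}\le\frac{2r(P)}{\Theta h_n}.$$
The blocks of one slot are disjoint, so these probabilities sum to at most $2Jr([s',u])/(\Theta h_n)$. The coins are independent of the full version. Hence the trial is lost by round $u$ with probability at most
$$5JTe^{-\iota}+\frac{40J\alpha}{\Theta}\le\frac18+\frac{2}{25}<\frac1e.$$

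If the stage ends with a restart by round $u$, then all $\iota$ trials led by $\mathsf{ALG}_k$ are lost by round $u$. This has probability at most $e^{-\iota}$. If it ends with a restart after round $u$, then its epoch contains $[s,u+1]$, and the claim follows from the monotonicity of $\mathcal R^\star$. A union bound over at most $T$ stages completes the proof. ∎

*Proof of Lemma 10.* Apply (5) to the observed clock of the real run, once for each starting round. Together with (6), this gives, with probability at least $1-2Te^{-\iota}$ and for all intervals $I$,
$$N(I)\le V_I+r(I)+2\iota,\qquad V_I\le4N(I)+8\iota+r(I).\tag{10}$$

(a) If $x\le\Gamma\kappa$, then $C(x)\le x\le\Gamma C(V_I)$. Otherwise $N(I)\ge x/2$ and $x\ge8\iota$, so (10) gives $V_I+r(I)\ge x/4$. If $V_I\ge x/8$, then $C(x)\le8C(V_I)$. If $r(I)\ge x/8$, then by (1),
$$C(x)\le x(\kappa/x)^{1-p}\le8r(I)\,\Gamma^{-(1-p)}=\varepsilon\,r(I).$$

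(b) The hypotheses give $C(V_I)>\alpha C(x)$, so $V_I>\alpha^{1/p}x$ by (1). By (10), $V_I\le\ell x+r(I)$. Therefore
$$r(I)\ge\tfrac12\alpha^{1/p}x\ge C(x)/\varepsilon.\qquad∎$$

## Appendix D. Proof of Theorem 3

Assume that the conclusions of Lemmas 9 and 10 hold, and that those of Lemma 8 hold for each of the at most $T$ trials. Let $\mathcal U_{\rm all}$ be the union of the sets $\mathcal U$ over all trials, and put
$$Y=\sum_{\mathcal E}h_{n(\mathcal E)}+\sum_{I\in\mathcal U_{\rm all}}h_{j(I)}.$$

**The regret is bounded by $Y$.** A stage has at most $K\iota$ trials. Also $\sum_{i=0}^nh_i\le4h_n$, because $h_{i+1}\ge\sqrt2h_i$ for $i\ge0$. Summing Lemma 8 over the trials and using $4K\iota\le\ell$ gives
$$r([T])\le\ell^2\Theta Y,\qquad\mathrm{Reg}\le2\ell^3\Theta Y.\tag{11}$$

**Bounding $Y$.** Every block in $\mathcal U_{\rm all}$ is complete, so Lemma 10 applies to it with $x=x_{j(I)}$.

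Lemma 10 also applies to an epoch $\mathcal E$, with $x=x_n$ and $n=n(\mathcal E)$. Indeed, $N(\mathcal E)\le K\iota\sum_{i=0}^n2x_i\le4K\iota x_n$. If $n=0$, then $x=\kappa$. If $n\ge1$, the epoch contains a completed trial of order $n-1$, so $N(\mathcal E)\ge x_n/2$.

All these intervals, except possibly the last epoch, satisfy $\mathcal R^\star(I)>10\alpha C(x)$. For blocks this is the definition of unlearnable, and for epochs it is Lemma 9. Parts (a) and (b) of Lemma 10 therefore give
$$C(x)\le\Gamma\,C(V_I)\,\mathbf 1[I\text{ is hard}]+\varepsilon\,r(I).$$
For the last epoch, part (a) gives $C(x)\le\Gamma C(V)+\varepsilon r(I)$.

The epochs are disjoint. So are the blocks in $\mathcal U_{\rm all}$ of any one level. This makes at most $2J$ families of disjoint intervals, and hence
$$Y\le\Gamma C(V)+2J\Gamma\mathcal H+2J\varepsilon\,r([T]).$$
By (11) and the choice of $\alpha$, the last term is at most
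$$4J\ell^3\alpha^{1-1/p}\,Y=\frac{4J}{\ell}\,Y\le\frac Y2.$$
Thus $Y\le4J\Gamma(C(V)+\mathcal H)$, and (11) gives
$$\mathrm{Reg}\le8J\ell^3\Theta\Gamma\,\big(C(V)+\mathcal H\big).$$
The prefactor is at most a power of $\ell$ whose exponent depends only on $p$.

**Realized regret.** Apply (4) to $X_t=R_t-b$ with $\eta=1/C(V)\le1$. We have
$$\sum_t\mathbb E_tX_t^2\le\sum_tw(f_t(\pi_t))\le V+\mathrm{Reg},$$
and $V\le C(V)^2$. Hence $\text{D-Reg}\le2\,\mathrm{Reg}+(1+\iota)C(V)$.

The total failure probability is at most $(7JT^2+3T+2)e^{-\iota}\le\delta$. ∎

## Appendix E. Proofs of the Corollaries

*Proof of Corollary 4.* A hard interval has $\Delta_I>0$, so a disjoint family contains at most $L-1$ hard intervals. Assume $V>0$, since otherwise every term equals $\kappa$. By (1), $C(V_I)\le(1+LV_I/V)\,C(V/L)$. Summing gives $\mathcal H\le2L\,C(V/L)$. Also $C(V)\le L\,C(V/L)$. ∎

*Proof of Corollary 5.* A hard interval has $C(V_I)<\Psi(I)$, so $\mathcal H\le\Psi([T])$. ∎

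*Proof of Corollary 6.* The last member of the list never restarts, so Corollary 4 applies.

Now fix $i$. An interval $I$ meets at most two cells of $\mathcal G_i$ that it does not contain. Applying (2) to these two intersections gives
$$\mathcal R^\star(I)\le2C(V_I)+\Psi(I),\qquad\Psi(I)=\sum_{I'\in\mathcal G_i,\ I'\subseteq I}\bar{\mathcal R}(I')+2^i\Delta_I.$$
Corollary 5, applied with the best $i$, proves the first claim.

For the second claim, take a real $\nu\in[1,T]$ and choose $i$ with $T/\nu\le2^i<2T/\nu$. There are at most $2\nu$ cells. By Hölder's inequality,
$$\Psi([T])\le2a_1U^q\nu^{1-q}+2a_2\nu+4\Delta T/\nu.$$
Choose
$$\nu=\max\Big\{1,\ \min\big\{(\Delta T/(a_1U^q))^{1/(2-q)},\ \sqrt{\Delta T/a_2}\big\}\Big\},$$
omitting the first entry of the minimum if $a_1U^q=0$. If $\nu\le T$, this gives (3). If $\nu>T$, then $\sqrt{a_2\Delta T}>T$ and (3) is trivial. ∎

*Proof of Corollary 7.* Put $C_0(t)=c_1t^p+c_2$. The assumption of Wei and Luo requires $\Delta(t)\ge\max_\pi|f_t(\pi)-f_{t+1}(\pi)|$. It says that $\mathsf{ALG}$ outputs numbers $\tilde f_t$ with the following property. Whenever $\Delta_{[1,t]}\le C_0(t)/t$, with probability at least $1-\delta/T$,
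$$\tilde f_t\ge\min_{\tau\le t}f_\tau^\star-\Delta_{[1,t]},\qquad\sum_{\tau\le t}(\tilde f_\tau-R_\tau)\le C_0(t)+t\Delta_{[1,t]}.$$
As in their analysis, it applies to a copy played on a subset of $I$, whose drift is at most $\Delta_I$.

Suppose that $\Delta_I\le C_0(|I|)/|I|$. With probability at least $1-\delta$, such a copy has realized regret at most $C_0(|I|)+3|I|\Delta_I$. Since $\delta T\le1$, it follows that $\mathcal R^\star(I)\le\min\{|I|,5C_0(|I|)\}$. This is at most $10\,C(|I|)$ for the envelope
$$C(x)=\max\{\kappa,\ c_1x^p,\ \sqrt{c_2x}\},\qquad\kappa=\max\{c_1^{1/(1-p)},\ c_2\}.$$

So every hard interval has $\Delta_I>c_1|I|^{p-1}$. It also has $|I|\ge\mathcal R^\star(I)>\kappa$. For $\nu$ disjoint hard intervals, we have $\nu\le L-1$, and Hölder's inequality gives
$$\nu\le\Big(\sum_i|I_i|^{p-1}\Big)^{\frac1{2-p}}\Big(\sum_i|I_i|\Big)^{\frac{1-p}{2-p}}\le(\Delta T^{1-p}/c_1)^{\frac1{2-p}}.$$
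By concavity, $\mathcal H\le c_1\bar L^{1-p}T^p+\sqrt{c_2\bar LT}$. The same expression bounds $C(T)$ when $T\ge\kappa$. When $T<\kappa$, it is at least $T$ and the claim is trivial. ∎

## Appendix F. A Base Algorithm for Episodic MDPs

We prove Lemma 11. The proof combines the total-variance argument of Azar et al. (2017), monotone optimism (Z. Zhang et al., 2021), and a Hellinger bound on differences of means of the kind used by K. Wang et al. (2024). Chen and Luo (2022) analyze a related algorithm under drift. Below, $\lesssim$ hides absolute constants.

**The algorithm.** For distributions on states, let $\mathsf d(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, and let $Pu$ be the mean of $u$ under $P$. For each triple $(h,s,a)$, the algorithm stores its number of visits $\nu$, its empirical transition $\hat P$ and its last observed reward $\hat\mu$. If $\nu=0$, then $\hat P$ is arbitrary and $\hat\mu=0$.

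Put $\beta=c_0\ln(2SAHT)/\max\{\nu,1\}$ for a large constant $c_0$. Before each episode, set $W_{H+1}=0$ and compute
$$Q_h(s,a)=\min\Big\{\frac{H-h+1}{H},\ \ \hat\mu+\max_{\mathsf d(P,\hat P)^2\le\beta}PW_{h+1}+3S\beta\Big\},\qquad W_h(s)=\max_aQ_h(s,a).$$
The algorithm plays the greedy policy.

**Three inequalities.** With $\mathsf d=\mathsf d(P,P')$,
$$|(P-P')u|\le2\mathsf d\sqrt{\operatorname{Var}_{P'}(u)}+2\mathsf d^2\qquad(|u|\le1),\tag{12}$$
$$\operatorname{Var}_P(u)\le2\operatorname{Var}_{P'}(u)+2\mathsf d^2\qquad(0\le u\le1),\tag{13}$$
$$\max_{\mathsf d(P,\hat P)^2\le\beta}Pu\ \ge\ \hat Pu+\sqrt{\beta\operatorname{Var}_{\hat P}(u)}-\beta\qquad(0\le u\le1).\tag{14}$$

For (12), apply the identity $P-P'=2\sqrt{P'}(\sqrt P-\sqrt{P'})+(\sqrt P-\sqrt{P'})^2$ to $u-P'u$ and use Cauchy–Schwarz. For (13), apply $P\le2P'+2(\sqrt P-\sqrt{P'})^2$ to $(u-P'u)^2$.

Inequality (14) is trivial if $\operatorname{Var}_{\hat P}(u)\le\beta$. Otherwise take $P=\hat P\cdot(1+\lambda(u-\hat Pu))$ with $\lambda=\sqrt{\beta/\operatorname{Var}_{\hat P}(u)}$. This $P$ is feasible because $|\sqrt{1+z}-1|\le|z|$ for $z\ge-1$.

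**Concentration.** Run the algorithm on a set $B\subseteq I$. Let $\epsilon_h$ be the contribution of layer $h$ to $\Delta_I$, so that $\sum_h\epsilon_h=\Delta_I$. Let $W^\star$ be the optimal value function of the first episode of $I$. By the simulation lemma, $|W_1^\star(s_1)-f_t^\star|\le\Delta_I$ for every $t\in I$.

For a visited triple, let $\bar P$ be the average of the true transitions at its past visits. Both $\bar P$ (in $\ell_1$) and $\hat\mu$ are within $\epsilon_h$ of their counterparts in any episode of $I$.

For a fixed function $u$, the conditional variances at these visits sum to at most $\nu\operatorname{Var}_{\bar P}(u)$. Apply Freedman's inequality, with a union bound over dyadic $\eta$, to $u=W^\star_{h+1}$ and to the indicator of each state. For $c_0$ large enough, with probability at least $1-1/T$, at all times and for all visited triples,
$$\mathsf d(\hat P,\bar P)^2\le S\beta,\qquad|(\hat P-\bar P)W^\star_{h+1}|\le\sqrt{\tfrac12\beta\operatorname{Var}_{\bar P}(W^\star_{h+1})}+\beta.\tag{15}$$
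The first bound uses the fact that $|y-z|\le\sqrt{\theta z}+\theta$ implies $(\sqrt y-\sqrt z)^2\le4\theta$. Failure of (15) adds at most $1$ to the expected regret. From now on, fix an episode $t\in B$ at whose start (15) holds.

**Optimism.** By (13), (14) and (15), every visited triple satisfies
$$\bar PW^\star_{h+1}\le\max_{\mathsf d(P,\hat P)^2\le\beta}PW^\star_{h+1}+3S\beta.$$
At unvisited triples, $Q_h$ takes its largest possible value. The maximum over $P$ is monotone in the value function and commutes with adding constants. Backward induction therefore gives $W_h\ge W_h^\star-2\sum_{h'\ge h}\epsilon_{h'}$. In particular,
$$W_1(s_1)\ge f_t^\star-3\Delta_I.\tag{16}$$

**Bellman errors.** Let $\mathbb E$ now average over the trajectory $(s_h,a_h)_h$ of episode $t$. Write $P_h$, $\mu_h$ and $\beta_h$ for the true transition, the true reward and the value of $\beta$ at $(h,s_h,a_h)$. Put
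$$e_h=W_h(s_h)-\mu_h-P_hW_{h+1}.$$

The truncation in $Q_h$ can only reduce $|e_h|$, because $\mu_h+P_hW_{h+1}\le(H-h+1)/H$. Let $\tilde P$ be the maximizer in $Q_h$. At a visited triple, the untruncated error is
$$(\hat\mu-\mu_h)+(\tilde P-\hat P)W_{h+1}+(\hat P-\bar P)W^\star_{h+1}+(\hat P-\bar P)(W_{h+1}-W^\star_{h+1})+(\bar P-P_h)W_{h+1}+3S\beta.$$
We bound these terms by (12), (13) and (15). We then use $\operatorname{Var}_{\bar P}(u)\le\operatorname{Var}_{P_h}(u)+4\epsilon_h$ for $|u|\le1$, the triangle inequality for standard deviations, and $\sqrt{S\beta\epsilon_h}\le S\beta+\epsilon_h$. The result is
$$|e_h|\lesssim\sqrt{\beta_h\operatorname{Var}_{P_h}(W^\star_{h+1})}+\sqrt{S\beta_h\operatorname{Var}_{P_h}(W_{h+1}-W^\star_{h+1})}+S\beta_h+\epsilon_h.\tag{17}$$
This also holds at unvisited triples, where $\beta_h\ge1$.

**Total variances.** Let $W^\pi$ be the value function of $\pi_t$ in episode $t$. Put
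$$X=\mathbb E\sum_h|e_h|+\Delta_I,\qquad\rho=f_t^\star-f_t(\pi_t).$$
Since $W_1(s_1)-W^\pi_1(s_1)=\mathbb E\sum_he_h$, inequality (16) gives $\rho\le3X$.

For functions $u=(u_h)$ with $|u_h|\le1$ and $u_{H+1}=0$, let $\mathbb V(u)=\mathbb E\sum_h\operatorname{Var}_{P_h}(u_{h+1})$. Then $\sqrt{\mathbb V}$ obeys the triangle inequality, and shifting the index gives
$$\mathbb V(u)\le\mathbb E\sum_h\big(u_h(s_h)^2-(P_hu_{h+1})^2\big)\le2\,\mathbb E\sum_h|u_h(s_h)-P_hu_{h+1}|.$$
We need three bounds.

- For $u=W-W^\pi$, the residuals on the right are the $e_h$. So $\mathbb V(W-W^\pi)\le2X$.
- For $u=W^\star-W^\pi$, the residuals are at least $-\epsilon_h$, and their expected sum is $W_1^\star(s_1)-f_t(\pi_t)\le\rho+\Delta_I$. So $\mathbb V(W^\star-W^\pi)\le2(\rho+3\Delta_I)\le12X$.
- By the law of total variance, $\mathbb V(W^\pi)=\operatorname{Var}(R_t\mid\pi_t)\le\sigma_t^2+\rho$.

Hence $\mathbb V(W^\star)\lesssim\sigma_t^2+X$ and $\mathbb V(W-W^\star)\lesssim X$. Put $\gamma_t=\mathbb E\sum_h\beta_h$. By (17) and Cauchy–Schwarz,
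$$X\lesssim\sqrt{\gamma_t\sigma_t^2}+\sqrt{S\gamma_tX}+S\gamma_t+\Delta_I.$$
Solving for $X$ gives
$$\rho\lesssim\sqrt{\gamma_t\sigma_t^2}+S\gamma_t+\Delta_I.$$

Each triple is visited at most once per episode. So the expectation of $\sum_{t\in B}\gamma_t$ over the whole run is $O(SAH\ln^2(2SAHT))$. Summing over $t\in B$ and applying Cauchy–Schwarz once more proves Lemma 11. ∎
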